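\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\umin}{U_{\min}}
\newcommand{\umax}{U_{\max}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EO}{\mathsf{EO}}

\title{Why is profit supermodular?\\ A short proof for time-dependent shipment pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:}
A fulfillment center posts a daily schedule of express fees and pays a penalty for late orders. Demand is Poisson with a constant rate, valuations are uniform, capacities are i.i.d., and utilization is below one. For this model, Mohring, Drent, Adan, and van Jaarsveld showed that long-run average profit is supermodular in the profile of expected cumulative express demand. We give a simpler proof.

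\noindent\textbf{Methodology/results:}
We generate the express orders of all policies from one Poisson process and count the orders completed by the deadline. This count commutes with componentwise minima of profiles. That identity and the two-term rearrangement inequality prove the theorem without case analysis. The identity also shows that some optimal policy has non-decreasing fees. On an equally spaced fee grid, standard submodular minimization then finds an optimal policy with a number of profit evaluations polynomial in the numbers of periods and grid points.

\noindent\textbf{Managerial implications:}
The proof explains the known structure. Output by the deadline is set by the tightest of several limits on available orders and capacity, so relaxing one limit is worth more when the others are relaxed too.
\end{abstract}

\section{Introduction}

An online retailer that sells same-day shipment must finish the order before the carrier's truck leaves. An order placed in the morning can use a whole day of processing capacity, whereas one placed in the evening can use very little. A fee that varies with the time of day lets the retailer account for this difference in a way that customers can anticipate.

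\citet{MDAJ} model this pricing decision and answer three questions about it:
\begin{enumerate}
\item[(1)] Monotonicity: In which direction should the fee move during the day?
\item[(2)] Supermodularity: How do the decisions for different periods interact?
\item[(3)] Computation: Can an optimal schedule be found without enumeration?
\end{enumerate}
Their main theorem answers the second question: profit is supermodular when a policy is described by its expected cumulative express demand. They deduce a polynomial-time algorithm for equally spaced fees, given a routine that evaluates profit. A separate argument shows that non-decreasing fees are optimal. These are their Proposition~1, Proposition~2, and Lemma~7, respectively.

In this paper, we reprove all three results in the same model, which has Poisson demand at a constant rate, uniform valuations, and i.i.d.\ capacity. The central step is one identity. Let $S(\bC)$ be the number of due orders completed during a day under the cumulative demand profile $\bC$. If all profiles draw their orders from a common Poisson process, then on every sample path
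\[
S\big(\min(\bC,\bC')\big)=\min\big(S(\bC),S(\bC')\big).
\]
The reason is that the one-period recursion for $S$ is itself a minimum. Any real function on a lattice with this property is both non-decreasing and supermodular, and these are the two facts about the queue on which the three answers rest. The structural proofs use only elementary probability. For the third question we apply a general algorithm for submodular minimization, as the original paper does.

We compare our argument with earlier work in \S\ref{sec:lit} and set up the model in \S\ref{sec:model}. The results are stated in \S\ref{sec:results}, and \S\ref{sec:conclusion} closes the paper. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Literature review}\label{sec:lit}

The results belong to the literature on shipment pricing. The tools come from queueing theory and from optimization on lattices.

\subsection{Time-dependent shipment pricing}

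The only earlier proof of the theorem that we know is that of \citet[Appendix~B]{MDAJ}. They express the capacity not spent on due orders as a running maximum, decompose the demands of four policies into auxiliary Poisson variables, and compare the resulting maxima at two maximizing periods. Feasibility of the minimum and maximum profiles takes a four-case argument, revenue takes another, and monotonicity takes a second coupling. The auxiliary variables are specified one period at a time, which leaves implicit the joint law on which a running maximum depends.

Our count $S$ is total capacity minus their running maximum, so both proofs concern the same sample-path quantity. The difference is that we never solve the recursion for it. The running-maximum formula, the auxiliary variables, the maximizing periods, and the second coupling all become unnecessary, and the joint law is explicit. Each four-case argument is replaced by a one-line observation. We retain three of their ideas: the passage to cumulative profiles, the sorting of fees, and the encoding of profiles as sets.

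\subsection{Queueing and optimization on lattices}

The ingredients of our proof are classical. Obtaining Poisson arrivals with varying rates by a time change of one process is standard \citep{Kingman}. That the cumulative output of a queue commutes with minima of cumulative inputs is the min-plus linearity of network calculus \citep{Chang,LBT}. Supermodularity of a minimum of increasing functions of single coordinates appears in \citet[\S2.6]{Topkis}. Our contribution is to notice that together they give the theorem almost immediately.

Related lattice properties of queues go back to the work of \citet{Hajek} on multimodularity. They are used for appointment scheduling by \citet{KK}, \citet{BQ}, and \citet{ZY}, whose decision variables are appointments rather than Poisson rates. We do not rely on those results. The minimization algorithm that we invoke is due to \citet{Orlin}.

\section{Model}\label{sec:model}

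This section restates the model of \citet{MDAJ}.

\subsection{Problem description}

\paragraph{Order fulfillment process.}
Periods $t=0,1,\dots$ are grouped into operating cycles of length $T$, each followed by a deadline. Period $t=lT+\tau$ has \emph{age} $\tau\in\{0,\dots,T-1\}$ in cycle $l$. In period $t$, $D_t$ orders arrive and up to $K_t$ orders can be processed. The $D_t$ are i.i.d.\ Poisson with mean $\lambda>0$. The $K_t$ are i.i.d.\ non-negative integers, independent of the customers, with $\E[K_t]>\lambda$.

\paragraph{Shipment policy and customer choice.}
An express order is due at the end of the current cycle, and a regular order one cycle later. Regular shipment is free. Customers value express shipment at independent amounts, uniform on $[\umin,\umax]$ with $0\le\umin<\umax$, and choose it when their valuation exceeds the fee. A \emph{shipment policy} is a vector of fees, one for each age:
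\[
\pi=(f_0,\dots,f_{T-1})\in\Pi:=[\umin,\umax]^T.
\]
Withdrawing express shipment after a \emph{cutoff point} has the same effect as charging $\umax$ after that point, and we regard the two descriptions as the same policy.

Put $\kappa:=(\umax-\umin)/\lambda$. By Poisson thinning, the numbers $E_t$ of express orders are independent Poisson variables with
\begin{equation}\label{eq:rate}
\E[E_{lT+\tau}]=(\umax-f_\tau)/\kappa\in[0,\lambda].
\end{equation}

\subsection{Performance measures}

\paragraph{Backorders.}
The total backlog starts at a fixed value $X_0$ and follows $X_{t+1}=(X_t+D_t-K_t)^+$, whatever the policy. All $X_{lT}$ orders present at the start of cycle $l$ are due at its end or are already late. These orders and the cycle's express orders, which we jointly call \emph{due orders}, have priority. The number $Y_\tau$ of due orders left after age $\tau$ therefore satisfies
\begin{equation}\label{eq:backlog}
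Y_{-1}=X_{lT},\qquad Y_\tau=(Y_{\tau-1}+E_{lT+\tau}-K_{lT+\tau})^+ .
\end{equation}
The cycle ends with $B_l:=Y_{T-1}$ backorders. Their long-run average is
\begin{equation}\label{eq:average}
\E[B]:=\lim_{L\to\infty}\frac1L\sum_{l=0}^{L-1}\E[B_l].
\end{equation}
The condition $\E[K_t]>\lambda$ serves only to make this limit exist and be finite.\footnote{This is the usual stability argument. Let $W$ be the random walk from $0$ with steps $D_t-K_t$, and let $M=\sup_tW_t$. Then $\E[M]<\infty$, since $\E[e^{\theta(D_t-K_t)}]<1$ for small $\theta>0$. The law of $X_t$ is that of $\max(W_0,\dots,W_{t-1},X_0+W_t)$, which is at most $X_0+M$ and eventually equals $M$. As $\E[B_l\mid X_{lT}=x]$ does not depend on $l$ and is at most $x+\lambda T$, dominated convergence shows that $\E[B_l]$ has a finite limit.}

\paragraph{Profit.}
With a penalty $\beta>0$ per backorder, the expected revenue and profit per cycle are
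\[
\E[R]=\sum_{\tau=0}^{T-1}f_\tau\E[E_\tau],\qquad \E[G]=\E[R]-\beta\,\E[B].
\]

\section{Structural properties of the shipment policy}\label{sec:results}

All statements in this section refer to the model of \S\ref{sec:model} and are proved in Appendix~\ref{app:proofs}. The symbols $\wedge$ and $\vee$ denote minimum and maximum, taken componentwise for vectors.

\begin{definition}[Demand profile; \citealp{MDAJ}]
The \emph{profile} of a policy is $\bC=(C_0,\dots,C_{T-1})$, where $C_\tau:=\sum_{j=0}^{\tau}\E[E_j]$. We set $C_{-1}:=0$.
\end{definition}

By \eqref{eq:rate}, the formula
\begin{equation}\label{eq:fee}
f_\tau=\umax-\kappa\,(C_\tau-C_{\tau-1})
\end{equation}
gives a bijection between $\Pi$ and the set of profiles
\begin{equation}\label{eq:profiles}
\cC:=\{\bC \mid C_{\tau-1}\le C_\tau\le C_{\tau-1}+\lambda\ \text{ for }\tau=0,\dots,T-1\}.
\end{equation}
We can thus write $B(\bC)$, $R(\bC)$, and $G(\bC)$. The set $\cC$ is closed under $\wedge$ and $\vee$, because the termwise minimum or maximum of two chains $x\le y\le x+\lambda$ is again such a chain.

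\subsection{Completed orders}

To compare policies, we take a single unit-rate Poisson process $Z$ and let $Z(C_\tau)$ be the number of express orders received up to age $\tau$. This number depends on the profile through $C_\tau$ alone, which would not be true if we fixed the individual customers and their valuations. We then count the due orders that are completed during the cycle.

\begin{lemma}[Completed orders]\label{lem:completed}
Fix a cycle $l$. There are integrable random variables $S(\bC)$, $\bC\in\cC$, on one probability space such that, for all $\bC,\bC'\in\cC$,
\begin{align}
\E[B_l(\bC)]&=\E[X_{lT}]+C_{T-1}-\E[S(\bC)],\label{eq:balance}\\
S(\bC\wedge\bC')&=S(\bC)\wedge S(\bC').\label{eq:meet}
\end{align}
In particular, $S$ is non-decreasing in $\bC$.
\end{lemma}

Moving express demand to earlier ages raises the profile and leaves its last entry unchanged. It therefore cannot increase expected backorders, and this answers the first question.

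\begin{lemma}[Monotonicity]\label{lem:monotone}\leavevmode
\begin{enumerate}
\item[(1)] If $\bC,\bC'\in\cC$ satisfy $\bC\ge\bC'$ and $C_{T-1}=C'_{T-1}$, then $\E[B(\bC)]\le\E[B(\bC')]$.
\item[(2)] Some profit-maximizing policy in $\Pi$ has $f_0\le f_1\le\dots\le f_{T-1}$.
\end{enumerate}
\end{lemma}

Under such a policy, the ages without express demand form a final segment of the cycle, possibly empty. The policy is thus of cutoff form.

\subsection{Optimizing shipment fees}

We now come to the main theorem. By Lemma~\ref{lem:completed}, the minimum of two profiles completes exactly as many due orders as the worse of the two, and their maximum completes at least as many as the better. Adding these two statements takes care of the backorders. Revenue is a quadratic function of the profile with non-negative cross terms.

\begin{proposition}[Supermodularity]\label{prop:super}
Let $\bC$ and $\bC'$ be the profiles of two policies in $\Pi$.
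\begin{enumerate}
\item[(1)] Each of $\bC\wedge\bC'$ and $\bC\vee\bC'$ is the profile of exactly one policy in $\Pi$.
\item[(2)] $\E[B(\bC\wedge\bC')]+\E[B(\bC\vee\bC')]\le\E[B(\bC)]+\E[B(\bC')]$.
\item[(3)] $\E[G(\bC\wedge\bC')]+\E[G(\bC\vee\bC')]\ge\E[G(\bC)]+\E[G(\bC')]$.
\end{enumerate}
\end{proposition}

For computation, fix integers $n_f\ge1$ and $0\le q\le n_f$, put $\delta_f:=(\umax-\umin)/n_f$, and restrict the fees to
\[
\cF:=\{\umax-m\delta_f\mid m=0,1,\dots,q\}.
\]
The fee grid of \citet{MDAJ} is the case $q=n_f-1$. The case $q=n_f$ also admits the fee $\umin$. Running times count arithmetic operations.

\begin{proposition}[Computing an optimal policy]\label{prop:poly}
Suppose that the expected profit of any policy in $\cF^T$ can be evaluated in time $\EO$, and let $N:=n_fT(T+1)/2$. A policy that maximizes profit over $\cF^T$ can be found in time $O(N^5\,\EO+N^6)$.
\end{proposition}

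This implies the original bound $O(N^7\log N\cdot\EO)$. The smaller exponent comes solely from using the algorithm of \citet{Orlin}.

\section{Concluding remarks}\label{sec:conclusion}

In the model of \citet{MDAJ}, monotone optimal fees and supermodular profit have a common source: under a shared Poisson process, the number of completed due orders commutes with minima of demand profiles. The identity holds for each realization of the initial backlog and the capacities. This explains why neither the capacity distribution nor the stationary distribution of the backlog enters the argument.

\appendix

\section{Time-dependent demand and capacity}

Two variations need no new argument, provided that the limit \eqref{eq:average} exists and is finite. First, the capacities may have any joint law, as long as they are independent of the customers. All results of \S\ref{sec:results} then hold with the same proofs.

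Second, the demand rate may take a value $\lambda_\tau>0$ at age $\tau$. Lemma~\ref{lem:completed}, Lemma~\ref{lem:monotone}(1), and Proposition~\ref{prop:super} then hold after replacing $\lambda$ and $\kappa$ at age $\tau$ by $\lambda_\tau$ and $(\umax-\umin)/\lambda_\tau$. Our proofs of Lemma~\ref{lem:monotone}(2) and Proposition~\ref{prop:poly} use a constant rate, and we claim neither for unequal rates.

\section{Proofs}\label{app:proofs}

The main theorem needs only the proofs of Lemma~\ref{lem:completed} and Proposition~\ref{prop:super}.

\subsection{Proofs on completed orders (Lemmas~\ref{lem:completed}--\ref{lem:monotone})}

\begin{proof}[Proof of Lemma~\ref{lem:completed}]
Write $X$, $E_\tau$, and $K_\tau$ for $X_{lT}$, $E_{lT+\tau}$, and $K_{lT+\tau}$. The vector $(X,K_0,\dots,K_{T-1})$ does not depend on the policy and is independent of the express orders of cycle $l$. Let $Z$ be a unit-rate Poisson process independent of this vector. Since $Z$ has independent Poisson increments, setting
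\[
E_\tau:=Z(C_\tau)-Z(C_{\tau-1})
\]
gives the inputs of \eqref{eq:backlog} their correct joint law, for every $\bC\in\cC$.

Let $S_\tau:=X+Z(C_\tau)-Y_\tau$ be the number of due orders completed up to age $\tau$. In these terms, \eqref{eq:backlog} reads
\begin{equation}\label{eq:recursion}
S_{-1}=0,\qquad S_\tau=(S_{\tau-1}+K_\tau)\wedge\big(X+Z(C_\tau)\big).
\end{equation}
Put $S:=S_{T-1}$, which is integrable because $0\le S\le X+Z(\lambda T)$. Taking expectations in $B_l=X+Z(C_{T-1})-S$ gives \eqref{eq:balance}.

We prove \eqref{eq:meet} for each $S_\tau$ by induction, starting from $S_{-1}=0$. The paths of $Z$ are non-decreasing, so $Z(C_\tau\wedge C'_\tau)=Z(C_\tau)\wedge Z(C'_\tau)$. With \eqref{eq:recursion} and the induction hypothesis, this gives
\begin{align*}
S_\tau(\bC\wedge\bC')
&=\min\big\{S_{\tau-1}(\bC)+K_\tau,\ S_{\tau-1}(\bC')+K_\tau,\ X+Z(C_\tau),\ X+Z(C'_\tau)\big\}\\
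&=S_\tau(\bC)\wedge S_\tau(\bC').
\end{align*}
Finally, if $\bC\le\bC'$, then $S(\bC)=S(\bC)\wedge S(\bC')\le S(\bC')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
\emph{Part (1).} Since $S$ is non-decreasing, \eqref{eq:balance} gives $\E[B_l(\bC)]\le\E[B_l(\bC')]$ for every $l$. Average over $l$ as in \eqref{eq:average}.

\emph{Part (2).} We first check that a maximizer exists. The map $x\mapsto x^+$ is $1$-Lipschitz, so in the construction above, \eqref{eq:backlog} gives
\[
\E\,|B_l(\bC)-B_l(\bC')|\le2\sum_\tau\E\,|Z(C_\tau)-Z(C'_\tau)|=2\sum_\tau|C_\tau-C'_\tau|
\]
for every $l$. Profit is therefore continuous on the compact set $\cC$ and attains its maximum.

Sort the fees of a maximizer in non-decreasing order. Revenue, which equals $\sum_\tau f_\tau(\umax-f_\tau)/\kappa$, is unchanged. Each $C_\tau=\sum_{j\le\tau}(\umax-f_j)/\kappa$ weakly increases, and $C_{T-1}$ is unchanged. By part~(1), the sorted policy is also a maximizer.
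\end{proof}

\subsection{Proofs on optimizing shipment fees (Propositions~\ref{prop:super}--\ref{prop:poly})}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
\emph{Part (1).} We saw after \eqref{eq:profiles} that $\cC$ is closed under $\wedge$ and $\vee$, and \eqref{eq:fee} determines the policy.

For the other two parts, note that a function of a single coordinate contributes equally to both sides of the inequality, because $C_\tau\wedge C'_\tau$ and $C_\tau\vee C'_\tau$ are $C_\tau$ and $C'_\tau$ in some order.

\emph{Part (2).} By Lemma~\ref{lem:completed},
\[
S(\bC\wedge\bC')+S(\bC\vee\bC')\ \ge\ \big(S(\bC)\wedge S(\bC')\big)+\big(S(\bC)\vee S(\bC')\big)\ =\ S(\bC)+S(\bC').
\]
Take expectations, apply \eqref{eq:balance}, and average over $l$.

\emph{Part (3).} Given part~(2) and $\beta>0$, it suffices to show that revenue is supermodular. By \eqref{eq:fee},
\[
\E[R(\bC)]=\umax C_{T-1}-\sum_{\tau=0}^{T-1}\kappa\,(C_\tau-C_{\tau-1})^2.
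\]
Up to functions of single coordinates, this is $\sum_\tau2\kappa\,C_{\tau-1}C_\tau$. Each product is supermodular by the two-term rearrangement inequality
\[
(x\wedge x')(y\wedge y')+(x\vee x')(y\vee y')\ge xy+x'y',
\]
whose two sides differ by $\big((x-x')(y'-y)\big)^+$.
\end{proof}

The last proof uses the following general result. A set of vertices of a directed graph is \emph{closed} if no arc leaves it. The closed sets form a ring family, that is, unions and intersections of closed sets are closed.

\begin{quote}
\textbf{Submodular minimization over ring families} \citep{Orlin}. Given an acyclic directed graph with $n$ vertices and a submodular function on its closed sets that can be evaluated in time $\gamma$, a minimizing closed set can be found in time $O(n^5\gamma+n^6)$.
\end{quote}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
If $q=0$, there is only one policy, so let $q\ge1$. Rescale profiles to $c:=(n_f/\lambda)\bC$. Then \eqref{eq:fee} becomes $f_\tau=\umax-\delta_f(c_\tau-c_{\tau-1})$, so the policies in $\cF^T$ correspond to the integer vectors with
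\begin{equation}\label{eq:grid}
c_{-1}=0,\qquad c_{\tau-1}\le c_\tau\le c_{\tau-1}+q\quad(\tau=0,\dots,T-1).
\end{equation}
Let $V:=\{(\tau,m)\in\mathbb{Z}^2\mid 0\le\tau<T,\ 1\le m\le(\tau+1)q\}$, so that $|V|\le N$. From each vertex $(\tau,m)$, draw arcs to those of
\[
(\tau,m-1),\qquad(\tau+1,m),\qquad(\tau-1,m-q)
\]
that lie in $V$. The graph is acyclic, since each arc either lowers $m$, or keeps $m$ and raises $\tau$.

The sets closed under arcs of the first kind are the sets $A(c):=\{(\tau,m)\in V\mid m\le c_\tau\}$ with integers $0\le c_\tau\le(\tau+1)q$. For such a set, closure under the second kind means $c_{\tau-1}\le c_\tau$ for all $\tau\ge1$, and closure under the third means $c_\tau-q\le c_{\tau-1}$ for all $\tau\ge1$. Hence $c\mapsto A(c)$ is a bijection from the solutions of \eqref{eq:grid} to the closed sets. It turns $\wedge$ and $\vee$ into $\cap$ and $\cup$.

By Proposition~\ref{prop:super}, the function $A(c)\mapsto-\E[G(\lambda c/n_f)]$ is submodular. It can be evaluated in time $\EO+O(N)$, so the quoted result finds a minimizer, and with it an optimal policy, in time $O(N^5\,\EO+N^6)$.
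\end{proof}

\end{document}
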